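# The Limits of Letting the Data Speak: Price Informativeness under the Best Data Mining Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a better algorithm stop data mining from eroding price informativeness? It cannot, and with Gaussian coefficients one number decides whether it can even change the rate of decline. In the model of *The Double-edged Sword of Data Mining*, I let the investor use any algorithm that treats her signals symmetrically. I find the highest price informativeness she can reach, including its leading constant. Let $\gamma$ be the length of the training history times the share of payoff variance explained by one true signal. If $\gamma<1$, the best algorithm beats ridge regression by exactly the factor $(1-\gamma^2)^{-3/2}$ in large signal libraries. If $\gamma>1$, its advantage is unbounded, and informativeness falls like complexity to the power $-1/\gamma$, up to a logarithmic factor. Redundant signals generate the share $\min(1,1/\gamma)$ of the variance of the best price.

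**JEL Code:** G12, G14, C11, C55

**Keywords:** Data mining, Price informativeness, Cost of complexity, Weak signals, Phase transition

## 1 Introduction

*The Double-edged Sword of Data Mining* (2023, henceforth DES) studies an investor whose library of signals grows while her training history stays fixed. She is "data-driven": before seeing the data, she favors no signal over another. As redundant signals accumulate, her forecast deteriorates and the price becomes less informative.

DES represents this investor by ridge regression. But LASSO, tree ensembles, $t$-statistic screens and spike-and-slab models also treat signals symmetrically, and several of them were designed to discard redundant predictors. The decline could therefore be a cost of being data-driven, or merely a cost of using ridge. In this paper I separate the two by maximizing price informativeness over all data-driven algorithms, with no limit on computation. I call the maximum the *frontier*.

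The frontier falls to zero as the library grows, so every algorithm faces a finite optimal level of data mining. My main result gives the frontier up to a factor $1+o(1)$ in large libraries. It is attained by weighting each signal by a function of its own univariate $t$-statistic. Joint estimation adds nothing at leading order, even when the true signals together explain most of the payoff.

With Gaussian coefficients, the frontier has a phase transition. Suppose $P$ true signals have population fit $R^2$, the history has $T$ periods, and $\gamma=TR^2/P$. For $\gamma<1$, ridge loses only a constant factor. For $\gamma>1$, it has the wrong rate of decline. With fifty years of monthly data and $R^2=5\%$, the boundary is at thirty true signals. At the values of $P/T$ and $R^2$ used in DES, no algorithm asymptotically improves on ridge by more than 1.7%.

The same number determines how signals should be screened. A $t$-statistic hurdle beats ridge if and only if $\gamma>2^{2/3}-1$. For $\gamma>1$, the best hurdle has false discovery rate $1/\gamma$.

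**Literature** That more predictors can hurt a forecaster goes back at least to Trunk (1979). Martin and Nagel (2022), Kelly et al. (2024) and DES study high-dimensional learning in asset markets through ridge regression.

Reeves and Pfister (2019) and Barbier et al. (2019) find the optimal risk when the library is proportional to the history. Reeves et al. (2019) identify a sparse regime in which the explained fraction of the signal tends to zero. These results have additive errors $o(1)$, so they do not give the size of a vanishing explained variance.

The closest results with that precision are by Shen and Xiu (2026) and Ghosh et al. (2025). Shen and Xiu compare ridge and LASSO with the zero forecast when both total and individual signal strength vanish, which corresponds to $\gamma\to0$. Ghosh et al. study second-order minimax risk when true signals are few relative to the sample and their strength tends to zero or infinity. Here true signals can be as numerous as observations, and $R^2$ and $\gamma$ are both of order one. In this regime the optimum is nonlinear and the transition appears.

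Several ingredients are borrowed. Shrinking univariate statistics for prediction is an empirical Bayes idea (Efron 2009). Donoho and Jin (2009) show that the best threshold for classification can admit many false discoveries. My upper bound uses the independent-block device, as in Ghosh et al., the cavity method (Talagrand 2011), and a second-moment calculation like that of Reeves et al. (2019).

Section 2 sets up the model, Section 3 gives the results, and Section 4 concludes. Proofs are in the appendix.

## 2 An Asset Pricing Model with Arbitrary Algorithms

### 2.1 Environment

As in DES, the payoff is $f_{t+1}=\beta'\tilde X_t+\epsilon_{t+1}$, where $\tilde X_t$ contains $P$ true signals. The investor's library has $P_1$ signals. Of these, $P_x\ge1$ are true and the rest are redundant. She sees their $T\times P_1$ history $X$, the corresponding payoffs $y\in\mathbb R^T$, and the current signal values $x$.

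**Assumption 1.** All signal values are i.i.d. $N(0,1)$. The shocks are i.i.d. $N(0,\sigma^2)$ with $\sigma^2>0$. The coefficients $\beta_i$ are i.i.d. and sub-Gaussian, with mean zero and variance $b_*/P>0$. Signals, shocks and coefficients are independent.

DES imposes only moment conditions, so this is a special case of its environment. Write $V=b_*+\sigma^2$ and
$$\kappa=\frac{P_x}{P},\qquad c=\frac{P_1}{T},\qquad M=\frac{P_1}{P_x},\qquad \gamma=\frac{Tb_*}{PV}.$$
The first two are the data efficacy and complexity of DES. I call $M$ *dilution* and $\gamma$ *signal strength*. Let $G$ be the law of $u_i=\sqrt{T/V}\,\beta_i$, which has variance $\gamma$. Whenever $T\to\infty$, I hold $b_*$, $\sigma^2$, $P/T$ and $G$ fixed. The symbol $\sim$ between two quantities means that their ratio tends to one.

### 2.2 Data-Driven Prices

The informativeness of a price $p$ is its forecasting price efficiency, $FPE(p)=\mathrm{Cov}(f_{t+1},p)^2/\mathrm{Var}(p)$.

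**Definition 2.1.** A square-integrable price $p(X,y,x)$, possibly randomized, is *data-driven* if its conditional law is unchanged when the columns of $X$ and the entries of $x$ are permuted together. The *frontier* $FPE^*$ is the supremum of $FPE$ over such prices.

The equilibrium price in DES is the investor's forecast less a multiple of her perceived variance. It is data-driven whenever her algorithm ignores the labels of the signals. The definition allows her to know $G$, $P_x$ and every other parameter.

### 2.3 Benchmark: Ridge Regression

Place the true signals in uniformly random positions, and let $\theta\in\mathbb R^{P_1}$ be the resulting coefficient vector. Let $FPE^R$ be the informativeness of optimally tuned ridge.

**Lemma 1 (Frontier and benchmark).** *The frontier is attained by $x'\theta^*$, where $\theta^*=E[\theta\mid X,y]$, and $FPE^*=E|\theta^*|^2$. As $M\to\infty$,*
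$$FPE^R\sim\frac{\kappa b_*\gamma}{M}=\frac{(\kappa b_*)^2}{Vc}.\tag{1}$$

## 3 Price Informativeness on the Frontier

### 3.1 The Cost of Complexity for Every Algorithm

**Proposition 3.1 (No algorithm escapes).** *Let $K=E\beta_i^4/(E\beta_i^2)^2$. For all $T$, $P$, $P_x$ and $P_1\ge2P$,*
$$FPE^*\le b_*\left(K\,\frac{\log2+\frac{T}{2P}\log(V/\sigma^2)}{\log\lfloor P_1/P\rfloor}\right)^{1/2}.$$
*The bound also holds for non-Gaussian i.i.d. signal values with mean zero and unit variance.*

For fixed $T$ and $P$, the frontier therefore peaks at a finite library size, whatever the efficacy curve. Symmetry is essential here, since an investor who uses labels can always ignore her newest signals.

### 3.2 The Exact Frontier

Let $z_j=X_j'y/|y|$ be the univariate $t$-statistic of signal $j$, in score form. It is standard normal for a redundant signal and approximately $N(u_i,1)$ for true signal $i$. With $Z$ standard normal, define
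$$\ell(u,z)=e^{uz-u^2/2},\qquad \ell(z)=\int\ell(u,z)\,dG(u),\qquad \Psi(M)=E\,\frac{\ell'(Z)^2}{M+\ell(Z)}.$$

**Proposition 3.2 (The frontier).** *Suppose $M\to\infty$ and $(\log M)^3/T\to0$. Then*
$$FPE^*\sim\frac{\kappa b_*}{\gamma}\,\Psi(M).\tag{2}$$
*The price $x'\hat\theta$ with*
$$\hat\theta_j=\sqrt{\frac VT}\;\frac{\ell'(z_j)}{M+\ell(z_j)}\tag{3}$$
*attains (2), and $E|\hat\theta-\theta^*|^2=o(FPE^*)$.*

The growth condition allows libraries of any polynomial size, and much larger ones.

The difficult part is the upper bound. An investor who knew all the other coefficients could test each signal against noise as small as $\sigma^2$, while (3) tests it against the full payoff variance $V$. The proof shows that she learns too little about the other signals to remove any of that noise. This remains true for the rare large $t$-statistics that can dominate (2).

**Corollary 1 (Phase transition).** *Under the conditions of Proposition 3.2, with Gaussian coefficients,*
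$$\frac{FPE^*}{\kappa b_*}\sim\begin{cases}\dfrac{\gamma}{(1-\gamma^2)^{3/2}}\,\dfrac1M,&\gamma<1,\\[3mm] \dfrac{2}{3\sqrt{2\pi}}\,\dfrac{(\log M)^{3/2}}{M},&\gamma=1,\\[3mm] \dfrac{2\sqrt{\pi/\gamma}}{(1+\gamma)^{1+1/(2\gamma)}\sin(\pi/\gamma)}\,\dfrac{\sqrt{\log M}}{M^{1/\gamma}},&\gamma>1.\end{cases}$$
*Hence $FPE^*/FPE^R$ tends to $(1-\gamma^2)^{-3/2}$ if $\gamma<1$ and to infinity otherwise. The share of price variance due to redundant signals satisfies*
$$\frac{E\sum_{j\ \mathrm{redundant}}(\theta_j^*)^2}{E|\theta^*|^2}\to\min(1,1/\gamma).$$

Below the threshold, the information in the price comes from many unremarkable $t$-statistics. Almost all of them belong to redundant signals, yet they cannot be discarded. Above the threshold, it comes from the few statistics near $\pm\sqrt{2(1+1/\gamma)\log M}$, where true and redundant signals are comparably common.

**Remark 1 (Data efficacy is not sufficient).** Given $b_*$ and $\sigma^2$, ridge depends only on $\kappa$ and $c$. The frontier also depends on how predictability is divided among the true signals. By (1), (2) and monotone convergence, $FPE^*/FPE^R\to E\ell'(Z)^2/\gamma^2$ for every $G$. This limit is finite whenever $G$ has bounded support.

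### 3.3 The Value of a Better Algorithm

For weak signals, the comparison with ridge extends to libraries of moderate size. Let $F_o$ be the smaller root of $F\,(V+\gamma V-F)=\gamma Vb_*$, and put
$$\mu=\frac{F_o}{V-F_o},\qquad A=\big(1-\gamma^2(1+\mu)^2\big)^{-3/2}.$$

**Proposition 3.3 (A uniform bound).** *Suppose the coefficients are Gaussian, $\gamma(1+\mu)<1$ and $A\mu<1$. Along every sequence with $T\to\infty$, $\kappa$ bounded away from zero and $(\log M)^3/T\to0$,*
$$\limsup\frac{FPE^*}{FPE^R}\le\frac{A(1-\mu)}{1-A\mu}.$$

DES uses $P=10T$, $b_*=10$ and $\sigma^2=1$. Then $\gamma=1/11$ and $F_o=6-\sqrt{26}$, and the bound is below $1.017$. This covers feasible libraries, those with $P_x\le P_1$. On the curve $\kappa=c/(1+c)$ plotted in DES, feasibility requires $c\ge9$.

### 3.4 Optimal Screening

A common response to data mining is to raise the $t$-statistic hurdle (Harvey et al. 2016). Let $FPE_h$ be the informativeness of the price $\sum_jx_jz_j1\{|z_j|>h\}$. Define its false discovery rate as the expected number of redundant signals retained, divided by the expected number of signals retained.

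**Proposition 3.4 (Hurdles).** *Under the conditions of Corollary 1:*

1. *If $\gamma\le2^{2/3}-1$, then $\sup_hFPE_h\sim FPE^R$. Otherwise some fixed hurdle has $\lim FPE_h/FPE^R>1$.*
2. *If $\gamma>1$, the false discovery rate of every asymptotically optimal sequence of hurdles tends to $1/\gamma$.*

Within this family of rules, a 5% false discovery rate is asymptotically best only when $\gamma=20$.

## 4 Conclusion

The eventual decline of price informativeness in DES follows from treating signals symmetrically, whatever the algorithm. Its speed depends on the strength of individual signals, which data efficacy does not record. With Gaussian coefficients, ridge has the best possible rate exactly when $P>TR^2$. The exact results assume independent Gaussian signals and identically distributed true coefficients. I have not treated correlated signals or the decaying coefficients in Appendix A.1 of DES.

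## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 116(12):5451–5460. arXiv:1708.03395.

DES (2023). The double-edged sword of data mining: Implications on asset pricing and information efficiency. Working paper, November 10.

Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Philosophical Transactions of the Royal Society A*, 367:4449–4470.

Efron, B. (2009). Empirical Bayes estimates for large-scale prediction problems. *Journal of the American Statistical Association*, 104:1015–1028.

Ghosh, S., Guo, Y., Weng, H., and Maleki, A. (2025). Signal-to-noise ratio aware minimax analysis of sparse linear regression. arXiv:2501.13323.

Harvey, C. R., Liu, Y., and Zhu, H. (2016). … and the cross-section of expected returns. *Review of Financial Studies*, 29(1):5–68.

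Kelly, B., Malamud, S., and Zhou, K. (2024). The virtue of complexity in return prediction. *Journal of Finance*, 79(1):459–503.

Martin, I. W. and Nagel, S. (2022). Market efficiency in the age of big data. *Journal of Financial Economics*, 145(1):154–177.

Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory*, 65(4):2252–2283.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Shen, Z. and Xiu, D. (2026). Can machines learn weak signals? arXiv:2612.17677.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Volume I. Springer.

Trunk, G. V. (1979). A problem of dimensionality: A simple example. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 1(3):306–307.

## A Proofs

Write $k=P_x$ and $s=\kappa b_*$, and number the true signals in the library $1,\dots,k$. If $\hat\theta$ depends only on $(X,y)$, then
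$$FPE(x'\hat\theta)=(E\,\theta'\hat\theta)^2/E|\hat\theta|^2.\tag{4}$$

**Proof of Lemma 1.** For a data-driven price, the law of $(f_{t+1},p)$ does not depend on the positions of the true signals. We may therefore take them to be random. Then $E[f_{t+1}\mid X,y,x]=x'\theta^*$, and Cauchy–Schwarz gives $FPE(p)\le E|\theta^*|^2$. The price $x'\theta^*$ is data-driven and attains this bound.

We have $E\theta\theta'=(s/P_1)I$. Given $X$, the residual $y-X\theta$ has covariance $(V-s)I$ and is uncorrelated with $\theta$. The best forecast linear in $y$ is therefore a ridge forecast, and
$$FPE^R=\frac{s}{P_1}E\operatorname{tr}\big[S(S+(V-s)I)^{-1}\big],\qquad S=\frac{s}{P_1}XX'.\tag{5}$$
Here $ES=sI$ and $E\operatorname{tr}(S-sI)^2=s^2T(T+1)/P_1$. Expanding to second order around $s$, the expected trace in (5) is $(sT/V)(1+O(sT/P_1))$. Since $sT/P_1=\gamma V/M$, (1) follows. □

**The block experiment.** Suppose instead that the investor receives $k$ blocks of $m=\lfloor M\rfloor$ signals. Block $i$ contains true signal $i$ at position $J_i$, and the $J_i$ are independent and uniform. She can reproduce the original experiment by appending $P_1-km$ simulated signals and shuffling. Her mean squared error for $\theta$ is thus no larger, so
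$$FPE^*\le k\sum_{j=1}^mE\big(E[\beta_11\{J_1=j\}\mid X,y]\big)^2,\tag{6}$$
with the right side computed in the block experiment. Revealing more information can only increase it.

**Proof of Proposition 3.1.** Let $\pi_j=\Pr(J_1=j\mid X,y)$. By conditional Cauchy–Schwarz, the sum in (6) is at most
$$E[\beta_1^2\pi_{J_1}]\le(E\beta_1^4\;E\pi_{J_1})^{1/2}.$$
The number $E\pi_{J_1}$ is the probability of guessing $J_1$ correctly with a posterior draw. By Fano's inequality, it is at most $(I(J_1;X,y)+\log2)/\log m$. The $J_i$ are independent of each other and of $X$, so, with $\mathsf h$ denoting differential entropy,
$$kI(J_1;X,y)\le I(J_1,\dots,J_k;y\mid X)\le \mathsf h(y)-\mathsf h(\epsilon)\le\tfrac T2\log(V/\sigma^2).$$
Now use $E\beta_1^4=K(b_*/P)^2$, $k\le P$ and $m\ge\lfloor P_1/P\rfloor$. □

**Conventions for Proposition 3.2 and Lemmas 2–5.** Normalize $V=1$. Put
$$\lambda=\log M,\qquad \delta=\max\{\lambda^{-2},(\lambda T)^{-1/4}\}.$$
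Then $\delta\lambda\to0$ and $\delta^2T/\lambda\to\infty$. Call a quantity *negligible* if it is $O(M^{-n})$ for every $n$. In particular, $e^{-c_0\delta^2T}$ is negligible for every $c_0>0$. Constants may depend on the fixed parameters.

Choose $U=C_0\sqrt\lambda$ so that $\int_{|u|>U}u^2dG\le M^{-4}$. Since $\Psi$ decreases and $M\Psi(M)$ increases, $\Psi(M)\ge\Psi(1)/M$ and $\Psi(\lfloor M\rfloor)\sim\Psi(M)$. Errors of order $M^{-2}$ are therefore $o(\Psi)$. Expectations of $\ell$ and related functions are taken at $Z$.

**Proof of Proposition 3.2.** Note that $k/T=\kappa b_*/\gamma$.

*Lower bound.* Let $\hat\theta_j=\eta(z_j)/\sqrt T$, where $|\eta(z)|\le C(1+|z|)$. Redundant signals have exactly standard normal statistics. Lemma 3 and the bound $\int|u|\,\ell(u,z)\,dG\le\sqrt{\ell\ell''}$ give
$$\begin{aligned}\tfrac TkE\,\theta'\hat\theta&=E\ell'\eta+o\big(E\sqrt{\ell\ell''}\,|\eta|\big)+O(M^{-2}),\\ \tfrac TkE|\hat\theta|^2&=(M-1)E\eta^2+(1+o(1))E\ell\eta^2+O(M^{-2}).\end{aligned}\tag{7}$$
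Take $\eta=\ell'/(M+\ell)$. By Lemma 2 it has the required growth, and by Cauchy–Schwarz $E\sqrt{\ell\ell''}|\eta|\le C\Psi$. Both lines of (7) are then $(1+o(1))\Psi$, and (4) gives the lower bound.

*Upper bound, Step 1: isolate one block.* Work in the block experiment and write $M$ for $\lfloor M\rfloor$. By (6), it suffices to prove
$$H:=\sum_jE\big(E[u_11\{J_1=j\}\mid X,y]\big)^2\le(1+o(1))\Psi.$$
Reveal all coefficients except $\beta_1$, including those outside the library. For every $2\le i\le k$ with $u_i^2>\sqrt\lambda$, also reveal $J_i$ and subtract that signal's contribution from $y$. Let $\mathcal I$ index the other blocks $i\ge2$. What remains is
$$y=\frac{u_1}{\sqrt T}\,x_{J_1}+\sum_{i\in\mathcal I}\beta_iX^{(i)}_{J_i}+\xi,\tag{8}$$
where $x_1,\dots,x_M\in\mathbb R^T$ now denote the columns of block 1. The noise $\xi$ is $N(0,\Delta I)$ with $\Delta=\sigma^2+\sum_{i>k}\beta_i^2$.

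Put $v=\Delta+\sum_{\mathcal I}\beta_i^2$. Its mean is $1-O(1/T)-O(e^{-c_0\sqrt\lambda})=1-o(\delta)$. By Bernstein's inequality, $|v-1|\le\delta$ outside an event of negligible probability. That event is independent of $u_1$, so it contributes negligibly to $H$. Fix revealed coefficients with $|v-1|\le\delta$. All estimates below are uniform in them.

Finally, reveal whether $|u_1|>U$. That event contributes at most $M^{-4}$.

*Step 2: change measure.* Let $\Pr_0$ be the law of (8) without its first term. Let $\mathcal F$ be generated by $y$ and the columns of the blocks in $\mathcal I$. Under $\Pr_0$, the $x_j$ are i.i.d. and independent of $\mathcal F$.

Write $\langle\cdot\rangle$ for the average over independent draws $\xi,\xi'$ from the $\Pr_0$-law of the noise given $\mathcal F$. Set $r=\xi/(\Delta\sqrt T)$, $r'=\xi'/(\Delta\sqrt T)$, $d=y/|y|$ and $z_j=x_j\cdot d$. The likelihood ratio of $\{u_1=u,\ J_1=j\}$ against $\Pr_0$ is
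$$L(u,x_j)=\Big\langle\exp\Big(u\,x_j\cdot r-\frac{u^2|x_j|^2}{2\Delta T}\Big)\Big\rangle.$$
Let $L_j$, $\Lambda_j$ and $\Gamma_j$ be the integrals of $L(u,x_j)$, $uL(u,x_j)$ and $u^2L(u,x_j)$ against $G$ over $|u|\le U$.

On $\{|u_1|\le U\}$, the data have density $M^{-1}\sum_iL_i$ relative to $\Pr_0$. The posterior mean of $u_11\{J_1=j\}$ is $\Lambda_j/\sum_iL_i$. By symmetry, it remains to bound
$$H_0=E_0\frac{\Lambda_1^2}{L_1+\dots+L_M}.$$

*Step 3: remove exceptional events.* The integrand is at most $U^2L_1$. Since $\Delta T|r|^2$ is $\chi^2_T$ and $\lambda=o(T)$, Jensen's inequality gives
$$E_0L_1^2\le E_0\big\langle e^{2U^2|r|^2}\big\rangle\le M^{C_1}.$$
Put $z_*^2=2(C_1+8)\lambda$. By Cauchy–Schwarz, the event $|z_1|>z_*$ contributes $O(M^{-3})$ to $H_0$. So does any event of negligible probability. We may thus restrict to $|z_1|\le z_*$ and to the event $\mathcal G\in\mathcal F$ of Lemma 5.

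Let $\bar\ell(z)=\int_{|u|\le U}\ell(u,z)\,dG$, and let $\|\cdot\|$ be the $L^2$ norm conditional on $\mathcal F$ and $z_j$. On $\mathcal G\cap\{|z_j|\le z_*\}$, Lemma 5 and Minkowski's inequality give
$$\|L_j-\bar\ell\|\le\omega\bar\ell,\qquad\|\Lambda_j-\bar\ell'\|\le\omega\sqrt{\bar\ell\,\bar\ell''},\qquad\|\Gamma_j\|\le2\bar\ell'',\tag{9}$$
where $\omega\to0$ and the functions are evaluated at $z_j$.

Fix $\zeta\in(0,1)$. Since $E\ell=1$, there is a constant $C_2$ with $E\min(\ell,C_2)>1-\zeta/3$. By (9), on $\mathcal G$ we eventually have $E_0[\min(L_j,C_2)\mid\mathcal F]\ge1-\zeta/2$. The $L_j$ are i.i.d. given $\mathcal F$. Hoeffding's inequality then gives $\sum_{j\ge2}L_j\ge(1-\zeta)M$ outside an event of negligible probability. Therefore
$$H_0\le\frac1{1-\zeta}\,E_0\Big[\frac{\Lambda_1^2}{M+L_1};\ \mathcal G,\ |z_1|\le z_*\Big]+O(M^{-3}).$$

*Step 4: pass to the scalar problem.* Condition on $\mathcal F$ and $z_1$. By (9), the event $\mathcal D=\{L_1<(1-\zeta)\bar\ell\}$ has probability at most $\omega^2/\zeta^2$. Using $\bar\ell'^2\le\bar\ell\,\bar\ell''$, the complement of $\mathcal D$ contributes at most
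$$\frac{\|\Lambda_1\|^2}{(1-\zeta)(M+\bar\ell)}\le\frac{\bar\ell'^2+3\omega\bar\ell\,\bar\ell''}{(1-\zeta)(M+\bar\ell)}.$$
On $\mathcal D$, the integrand is bounded both by $\Lambda_1^2/M$ and by $\Lambda_1^2/L_1\le\Gamma_1$. By (9), its contribution is at most
$$o(1)\min\{\ell\ell''/M,\ \ell''\}=o(1)\,\ell\ell''/(M+\ell).$$
Integrating over $z_1$ and applying Lemma 2 gives
$$H_0\le(1-\zeta)^{-2}\,\bar\Psi+o(\Psi),\qquad\bar\Psi=E\frac{\bar\ell'^2}{M+\bar\ell}.$$
The function $\bar\eta=\bar\ell'/(M+\bar\ell)$ is bounded by $U$. Completing the square,
$$\Psi\ge2E\ell'\bar\eta-E(M+\ell)\bar\eta^2\ge\bar\Psi-\int_{|u|>U}(2U|u|+U^2)\,dG\ge\bar\Psi-O(M^{-4}).$$
Letting $\zeta\to0$ proves (2). The last assertion follows from (7) and the identity $E|\hat\theta-\theta^*|^2=E|\hat\theta|^2-2E\theta'\hat\theta+FPE^*$. □

**Proof of Corollary 1.** Put $a=\gamma/(1+\gamma)$. Then $\ell(z)=(1+\gamma)^{-1/2}e^{az^2/2}$ and $\ell'=az\ell$. For $\gamma<1$, monotone convergence gives
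$$M\Psi\to\frac{a^2}{1+\gamma}(1-2a)^{-3/2}=\gamma^2(1-\gamma^2)^{-3/2}.$$
For $\gamma\ge1$, substitute $w=\ell(z)/M$ on $z>0$. With $w_0=1/(M\sqrt{1+\gamma})$,
$$\Psi=2\sqrt{a/\pi}\,(1+\gamma)^{-1/(2a)}M^{-1/\gamma}\int_{w_0}^\infty\sqrt{\log(w/w_0)}\;\frac{w^{-1/\gamma}}{1+w}\,dw.\tag{10}$$
For $\gamma>1$, the ratio $\log(w/w_0)/\lambda$ tends to one and is at most $C(1+\log_+w)$. By dominated convergence, the integral is asymptotic to $\sqrt\lambda\,\pi/\sin(\pi/\gamma)$. For $\gamma=1$, it equals
$$\int_{w_0}^1\sqrt{\log(w/w_0)}\,\frac{dw}w+O(\sqrt\lambda)\sim\tfrac23\lambda^{3/2}.$$
Substituting in (2) gives the three formulas.

Since $E|\hat\theta-\theta^*|^2=o(FPE^*)$, the redundant share can be computed for rule (3). By (7), it is $ME\eta^2/\Psi+o(1)$. For $\gamma<1$ this tends to one by dominated convergence. For $\gamma\ge1$, the numerator is (10) with $(1+w)^2$ in place of $1+w$. The ratio tends to one when $\gamma=1$. When $\gamma>1$, it tends to the ratio of beta functions $B(1-\frac1\gamma,1+\frac1\gamma)/B(1-\frac1\gamma,\frac1\gamma)=1/\gamma$. □

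**Proof of Proposition 3.3.** Pass to a subsequence. If $M\to\infty$, Corollary 1 applies, and $(1-\gamma^2)^{-3/2}\le A$ suffices. Otherwise we may assume that $1/M\to\varepsilon>0$, and that $s$ and $c$ converge to positive limits, denoted by the same letters.

*Step 1: reduce to independent labels.* With $\psi$ as in Lemma 6, I claim that $\limsup FPE^*\le F$ for some $F\in[0,s]$ solving
$$F=s\,\psi(\varepsilon,g),\qquad g=\gamma V/(V-F).\tag{11}$$
Fix a small $\zeta>0$. Let $\Phi(k,n)$ be the frontier with $k$ true signals among $n$ and Gaussian noise of variance $V-s-\zeta$. With probability tending to one, the shock and the omitted signals have larger conditional variance than this. Hence $FPE^*\le\Phi(k,P_1)+o(1)$.

Revealing a random redundant signal, or a random true signal with its coefficient, gives
$$\Phi(k,n+1)\le\Phi(k,n),\qquad\Phi(k+1,n+1)\le\Phi(k,n)+b_*/P.$$
Let $n_0=\lfloor(1-\zeta)P_1\rfloor$, let $n_0-\sqrt T\le n\le n_0$, and let $N_n$ be Binomial$(n,\varepsilon)$. With probability tending to one, $0\le k-N_n\le C\zeta T$ and $n-N_n\le P_1-k$. Thus
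$$\Phi(k,P_1)\le E\,\Phi(N_n,n)+C\zeta+o(1).$$
The expectation is the frontier with independent labels when their count $N_n$ is disclosed.

Disclosure is harmless for some such $n$. Revealing the last $n_0-n$ coefficients turns the model with $n_0$ signals into the model with $n$ signals. By the chain rule for mutual information, $\sum_nI(\theta_n;N_n\mid X,y)\le\log(n_0+1)$, with each term computed in the model with $n$ signals. One term is therefore $o(1)$.

For that $n$, Pinsker's inequality and $E(T\theta_n^2)^2\le C$ show that disclosure changes the posterior mean of $\sqrt T\theta_n$ by $o(1)$ in $L^2$. By exchangeability, it changes the frontier by $o(1)$.

Now apply Lemma 6. Adding at most $\zeta T$ observations avoids its exceptional ratios. Lowering the noise variance by another $\zeta$ absorbs the factor $1+o(1)$ in the coefficient variance. Both changes can only help the investor. Letting $\zeta\to0$ along a subsequence proves the claim, because (11) is continuous in its parameters.

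*Step 2: bound $\psi$.* Revealing the label gives $\psi\le g/(1+g)$. With (11), this implies $F(V+\gamma V-F)\le\gamma Vb_*$. Since $F\le b_*$ and $b_*$ lies between the two roots, $F\le F_o$. So $g\le\gamma(1+\mu)<1$.

Let $\varphi_v$ be the $N(0,v)$ density, and put $A_g=(1-g^2)^{-3/2}\le A$. By convexity of the reciprocal,
$$\psi=\frac{\varepsilon g}{(1+g)^2}\int\frac{z^2\varphi_{1+g}^2}{(1-\varepsilon)\varphi_1+\varepsilon\varphi_{1+g}}\,dz\le\varepsilon g\Big[(1-\varepsilon)A_g+\frac{\varepsilon}{1+g}\Big]\le\frac{A_g\,\varepsilon g}{1+\varepsilon g}.$$
The last step is equivalent to $1+\varepsilon g\le A_g(1-g^2)+A_g\varepsilon g(1+g)$, which holds term by term. Since $\varepsilon g=s/(c(V-F))$, we obtain
$$F\,(s+c(V-F))\le As^2.$$

*Step 3: compare with ridge.* By (5) and the Marchenko–Pastur law, $FPE^R$ converges to the root $F_R\in(0,s)$ of $F_R(s+c(V-F_R))=s^2$. If $t=F/F_R>1$, then
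$$t\le A\Big(1+\frac{F-F_R}{V-F}\Big)\le A\,(1+(t-1)\mu).$$
Rearranging gives the bound. □

**Proof of Proposition 3.4.** Let $Q$ be the $\chi^2_3$ tail function, $Q_0=Q(h^2)$ and $Q_1=Q(h^2/(1+\gamma))$. For $\eta(z)=z1\{|z|>h\}$,
$$E\ell'\eta=\gamma Q_1,\qquad E\eta^2=Q_0,\qquad E\ell\eta^2=(1+\gamma)Q_1.$$
Lemma 2 also gives $E\sqrt{\ell\ell''}|\eta|\le CQ_1$. I claim that, uniformly in $h$,
$$\frac{FPE_h}{\kappa b_*\gamma}=(1+o(1))\frac{Q_1^2}{MQ_0+(1+\gamma)Q_1}+o(1/M).\tag{12}$$
If $Q_1\ge M^{-3/2}$, this follows from (4) and (7). Otherwise both sides are $o(1/M)$. Indeed, Cauchy–Schwarz and Lemma 3 bound the left side by $CE[u_1^21\{|z_1|>h\}]\le CQ_1+O(M^{-2})$.

For part 1, the hazard rate of $\chi^2_3$ at $t$, divided by $\sqrt t$, equals $1/\int_0^\infty\sqrt{t+w}\,e^{-w/2}dw$. This decreases in $t$. Hence $-\log Q(t)/t^{3/2}$ decreases from a finite positive limit at zero.

If $(1+\gamma)^{3/2}\le2$, it follows that $Q_1^2\le Q_0$ for all $h$, with equality at $h=0$. If $(1+\gamma)^{3/2}>2$, then $Q_1^2>Q_0$ for small $h>0$. Comparing (12) with (1) proves part 1.

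For part 2, bounded hurdles make (12) of order $1/M$. Put $t=\sqrt{1+\gamma}\,e^{ah^2/2}/M$. As $h\to\infty$, Gaussian tail asymptotics show that the fraction in (12) is asymptotic to a constant times
$$M^{-1/\gamma}\,h\,\frac{t^{1-1/\gamma}}{1+t}.$$
The ratio $ah^2/(2\lambda)$ is at most $C(1+\log_+t)$, and it tends to one when $\log t$ is bounded. The last factor has its unique maximum at $t=\gamma-1$ and decays polynomially at both ends. Asymptotic optimality therefore forces $t\to\gamma-1$.

By Lemma 3, the ratio of expected true to expected redundant discoveries is then asymptotic to $t$. The false discovery rate tends to $1/\gamma$. □

## B Auxiliary Theoretical Results

**Lemma 2.** *We have $(\ell'/\ell)^2\le\ell''/\ell\le2\gamma+4z^2$. For $M\ge1$, $E[\ell\ell''/(M+\ell)]\le C\Psi(M)$.*

*Proof.* Let $E_z$ average over the law proportional to $\ell(u,z)\,dG(u)$. Two applications of Jensen's inequality give
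$$e^{E_z(u-z)^2/2}\le E_ze^{(u-z)^2/2}=\Big(\int e^{-(u-z)^2/2}dG\Big)^{-1}\le e^{(\gamma+z^2)/2}.$$
Since $\ell'/\ell=E_zu$ and $\ell''/\ell=E_zu^2$, the first claim follows.

Put $q=\ell^2/(M+\ell)$ and $Y=EZ^2q\le1+\gamma$. We have $|q'|\le2|\ell'|\ell/(M+\ell)$. Gaussian integration by parts and Cauchy–Schwarz give
$$Y=Eq+EZq'\le Eq+2\sqrt{Y\Psi}.$$
Since $\ell(z)\le e^{z^2/2}$, splitting at $z^2=2$ gives $Eq\le e^2/M+Y/2$. Hence $Y+Eq\le C(\Psi+1/M)\le C\Psi$. Finally, $\ell\ell''/(M+\ell)\le(2\gamma+4z^2)q$. □

**Lemma 3.** *In the original experiment, let $z_1$ be the statistic of true signal 1. Uniformly over functions with $|\phi(u,z)|\le C(1+u^2+z^2)$,*
$$E\phi(u_1,z_1)=E\phi(u_1,u_1+Z)+o(1)\,E|\phi(u_1,u_1+Z)|+O(M^{-2}),$$
*where $Z$ is independent of $u_1$.*

*Proof.* Let $\tilde v=\sigma^2+|\beta|^2$. Given $\beta$ and $y$, the statistic $z_1$ is normal with mean $u_1|y|/(\tilde v\sqrt T)$ and variance $1-u_1^2/(T\tilde v)$. In particular, $Ez_1^4\le C$.

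By Bernstein's inequality, $\tilde v$ and $|y|^2/T$ are $1+O(\delta)$ outside an event of negligible probability. Suppose also that $|u_1|\le U$ and $|z|\le2U+4\sqrt\lambda$. Then the conditional density at $z$ is $e^{O(\delta\lambda)}$ times the $N(u_1,1)$ density.

The excluded events have probability $O(M^{-4})$ under both laws. By Cauchy–Schwarz, they contribute $O(M^{-2})$. □

**Lemma 4.** *In the setting of Step 2 of the proof of Proposition 3.2, there is a constant $C$ such that the inequalities*
$$|r\cdot d-1|,\quad|r'\cdot d-1|,\quad\big||r|^2-\Delta^{-1}\big|,\quad\big||r'|^2-\Delta^{-1}\big|,\quad|r\cdot r'-1|\ \le\ C\delta$$
*hold outside an event $\mathcal B$ with $E_0\langle1_{\mathcal B}\rangle$ negligible.*

*Proof.* A posterior draw has the same joint law with $y$ as the true noise. The pairs $(\xi_t,y_t)$ are thus i.i.d. Gaussian, with variances $\Delta$ and $v$ and covariance $\Delta$. Since $\sigma^2\le\Delta\le v=1+O(\delta)$, Bernstein's inequality gives the first four bounds.

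For the fifth, let $\mathcal B'=\{|\xi\cdot\xi'/T-\Delta^2|>C\delta\}$. Let $p(y)$ be the $\Pr_0$-density of $y$ given the columns. For any $c_1>0$, the event $p(y)<e^{-c_1\delta^2T}\varphi_v^{\otimes T}(y)$ has probability at most $e^{-c_1\delta^2T}$.

Two posterior draws correspond to position vectors $J$ and $J'$. Given the columns, $(y,J,J')$ has density $\varphi_\Delta^{\otimes T}(\xi)\varphi_\Delta^{\otimes T}(\xi')/p(y)$ relative to Lebesgue measure and independent uniform positions. Bounding $p$ from below and integrating over the columns gives
$$E_0\langle1_{\mathcal B'}\rangle\le e^{-c_1\delta^2T}+e^{c_1\delta^2T}\,E_{J,J'}\,\nu_\rho^{\otimes T}(\mathcal B').\tag{13}$$
Here $J$ and $J'$ are independent and uniform,
$$\rho=\frac1T\sum_{i\in\mathcal I}u_i^21\{J_i=J_i'\}\in[0,v-\Delta],$$
and
$$\nu_\rho(S)=E\int1_S(w-g,w-g')\,\frac{\varphi_\Delta(w-g)\,\varphi_\Delta(w-g')}{\varphi_v(w)}\,dw,$$
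where $(g,g')$ is centered Gaussian with variances $v-\Delta$ and covariance $\rho$.

To identify $\nu_\rho$, note that $E[\varphi_\Delta(w-\alpha-g)\varphi_\Delta(w-\alpha'-g')]$ is a bivariate normal density, with variances $v$ and covariance $\rho$, evaluated at $(w-\alpha,w-\alpha')$. Dividing by $\varphi_v(w)$ and completing the square in $w$ gives
$$\int\exp\Big(\frac{\alpha\xi+\alpha'\xi'}{\Delta}-\frac{\alpha^2+\alpha'^2}{2\Delta}\Big)d\nu_\rho=\frac{v}{v-\rho}\exp\Big(\frac{\alpha\alpha'}{v-\rho}\Big).$$
So $\nu_\rho$ has mass $v/(v-\rho)\le e^{\rho/\sigma^2}$. After normalization, it is centered Gaussian with variances $\Delta$ and covariance $\Delta^2/(v-\rho)$.

If $\rho\le\delta$, this covariance is $\Delta^2+O(\delta)$. For $C$ large, Bernstein's inequality bounds the normalized probability of $\mathcal B'$ by $2e^{-c_2\delta^2T}$. If $\rho>\delta$, bound that probability by $e^{T(\rho-\delta)}$.

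For any fixed $C'$, the truncation $u_i^2\le\sqrt\lambda$ gives
$$E_{J,J'}\,e^{C'T\rho}\le\exp\big(k\,e^{C'\sqrt\lambda}/M\big)=e^{o(\delta^2T)},$$
because $k=O(T)$ and $\delta\ge\lambda^{-2}$. With $c_1=c_2/2$, both terms in (13) are negligible. □

**Lemma 5.** *In the same setting, let $z_*=O(\sqrt\lambda)$. There are a deterministic $\omega\to0$ and an event $\mathcal G\in\mathcal F$, whose complement has negligible probability, such that on $\mathcal G$*
$$E_0\Big[\Big(\frac{L(u,x_j)}{\ell(u,z)}-1\Big)^2\ \Big|\ \mathcal F,\ z_j=z\Big]\le\omega^2\qquad\text{for all }|u|\le U,\ |z|\le z_*.$$

*Proof.* For a large constant $C_3$, let
$$\Xi=\big\langle1_{\mathcal B}\,e^{C_3\lambda(1+|r|^2+|r'|^2)}\big\rangle,\qquad\mathcal G=\{\Xi\le1/M\}.$$
Since $\Delta T|r|^2$ is $\chi^2_T$, the exponential has second moment $M^{O(1)}$. Lemma 4 and Cauchy–Schwarz make $E_0\Xi$ negligible. By Markov's inequality, so is $\Pr_0(\mathcal G^c)$.

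Work on $\mathcal G$, conditionally on $\mathcal F$ and $z_j=z$. Write $x_j=zd+x_\perp$. The ratio in the lemma equals $RD$, where
$$R=\big\langle e^{uz(r\cdot d-1)+u\,x_\perp\cdot r-u^2(\Delta^{-1}-1)/2}\big\rangle,\qquad D=e^{-u^2(|x_j|^2/T-1)/(2\Delta)}.$$
Integrating over $x_\perp$ gives
$$ER=\langle e^{\chi(r)}\rangle,\qquad ER^2=\big\langle e^{\chi(r)+\chi(r')+u^2[r\cdot r'-(r\cdot d)(r'\cdot d)]}\big\rangle,$$
where
$$\chi(r)=uz(r\cdot d-1)+\tfrac{u^2}{2}\big(|r|^2-\Delta^{-1}+1-(r\cdot d)^2\big).$$
Outside $\mathcal B$, both exponents are $O(\delta\lambda)=o(1)$. The event $\mathcal B$ contributes at most $\Xi$, and $\langle1_{\mathcal B}\rangle\le\Xi$. So $E(R-1)^2\to0$ uniformly. Jensen's inequality and the same split give $ER^4\le M^{O(1)}$.

Finally, $D\le M^{O(1)}$ always. Since $|x_j|^2$ is $z^2$ plus a $\chi^2_{T-1}$ variable, $D=e^{O(\delta\lambda)}$ outside an event of negligible probability. Cauchy–Schwarz then gives $E[R^2(D-1)^2]\to0$ uniformly, and the lemma follows. □

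The last lemma is a published result. It is used only for Proposition 3.3.

**Lemma 6 (Barbier et al. 2019, Theorem 2 and equations (8) and (10), for the linear model).** *Let $u$ be zero with probability $1-\varepsilon$ and $N(0,g)$ otherwise, and put*
$$\psi(\varepsilon,g)=\frac{E\big(E[u\mid u+Z]\big)^2}{\varepsilon g}.$$
*Fix $s,\Delta>0$ and $\varepsilon\in(0,1]$. Let $X$ be $T\times n$ with i.i.d. standard normal entries, and let $y=X\theta+\xi$ with independent $N(0,\Delta I)$ noise. Let the $\theta_j$ be i.i.d., equal to zero with probability $1-\varepsilon$ and $N(0,s/(\varepsilon n))$ otherwise. For almost every $c>0$, as $T\to\infty$ with $n/T\to c$, the quantity $E|E[\theta\mid X,y]|^2$ converges to a solution $F\in[0,s]$ of*
$$F=s\,\psi\Big(\varepsilon,\ \frac{s}{\varepsilon c\,(\Delta+s-F)}\Big).$$
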